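# Free Lunches in Cooperative Coevolution under Weak Preference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cooperative coevolution maximizes one objective function over teams, so the No-Free-Lunch theorem applies to the fitness values it observes. Service and Tauritz proposed judging coevolutionary algorithms by Ficici's weak preference relation instead. We ask whether the theorem survives this change. For two or more populations of at least two members each, and a permutation invariant prior, we show that it survives exactly when every function in the support takes at most two values. Otherwise two evaluations expose a free lunch.

We also determine how large the free lunch is. Fix $n\ge2$ populations of large size $N$, average over all interaction functions into a set of at least $N^{4n}$ outcomes, and allow $m=cN^{n-1}$ evaluations. Call the fraction of teams to which the selected team is not preferred its regret. For $1\le c\le N^{1/3}$, the least expected regret is $\Theta(1/c)$ for non-adaptive search, and $\Theta(1/c^2)$ if the fittest team seen must be selected. Without these restrictions it decays as $\exp(-(1+o(1))\,c\ln c/(n-1))$ as $c$ grows, until it reaches $(1+o(1))/m$. The advantage over non-adaptive search reaches a factor of $\Theta(N^{n-1})$, the largest possible order.

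## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization; F.2 [**Analysis of Algorithms and Problem Complexity**]

## General Terms

Theory

## Keywords

No Free Lunch, Cooperative Coevolution, Weak Preference, Query Complexity

## 1. INTRODUCTION

The No-Free-Lunch (NFL) theorem says that no search algorithm observes better cost values than another, on average over all cost functions [17]. The familiar free lunches in coevolution arise because one interaction does not reveal the quality of a candidate solution [18, 15, 16].

Cooperative coevolution [10] appears to offer no such opening. A candidate solution is a team with one member from each population, and one evaluation gives its exact fitness. Service and Tauritz [15] list it as the solution concept closest to ordinary optimization, and they do not analyze it further.

Their framework, however, does not measure performance by fitness. It uses the position of a team in the weak preference relation [4], which compares the subpopulations within which different teams are optimal. This relation can depend on how the search space is divided into populations. We therefore ask: *does cooperative coevolution have a free lunch under weak preference, and if so, how large is it?*

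The main contribution of this paper is an answer to both parts. We first describe the relation explicitly. We then show that, with at least two nontrivial populations, a permutation invariant prior has a free lunch exactly when it allows a function with three or more values. Finally, we solve the search problem asymptotically for the example metric of [15], with a fixed number of large, equally sized populations and a large outcome set. The lower bounds cover all algorithms, and one search heuristic matches them.

Section 2 reviews earlier work and Section 3 recalls the framework. Section 4 describes the preference relation. Section 5 decides when free lunches exist, and Section 6 determines their size. Section 7 concludes.

## 2. NO-FREE-LUNCH BACKGROUND

### 2.1 Traditional Optimization

Let $\mathcal X$ be a finite search space and $\mathcal Y$ a finite ordered set. A *search heuristic* maps the evaluations made so far to an unevaluated point. It is *non-adaptive* if its points are fixed in advance. We take heuristics to be deterministic; the lower bounds extend to randomized ones by fixing the seed.

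A prior $\mu$ on functions $g:\mathcal X\to\mathcal Y$ is *permutation invariant* if $\mu(g\circ\pi)=\mu(g)$ for every $g$ and every permutation $\pi$ of $\mathcal X$.

**Theorem 2.1 (No Free Lunch [17, 13, 6]).** *Under a permutation invariant prior, the sequence of the first $m$ observed values has the same distribution for every search heuristic.*

### 2.2 Coevolutionary Free Lunches

Wolpert and Macready [18] found free lunches for the maximin solution concept. Service and Tauritz found them for maximization over all test cases [15] and for Pareto coevolution [16]. Service [14] continued the study of solution concepts, and Popovici and Winston [9] studied optimal algorithms for worst case co-optimization. Lehre and Lin [7] proved an NFL theorem for finding pure equilibria of zero-sum games. In multiobjective optimization, Corne and Knowles [1] observed that the choice of performance measure can itself defeat NFL. We know of no earlier description of weak preference for cooperative coevolution, or of its free lunches.

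### 2.3 Best-Response Search

With two populations, the heuristic of Section 6 is best-response dynamics with restarts in a random common payoff game. Durand and Gaujal [3] analyzed the average running time of best-response dynamics. Mimun, Quattropani and Scarsini [8] found its exact distribution for two players, which has a factorial tail.

Our upper bound is a relative of that tail. Our lower bound shows that no adaptive algorithm improves its exponent. With three or more populations, weak preference calls for a condition stronger than Nash equilibrium, and for a different heuristic.

## 3. FRAMEWORK

This section specializes the definitions of [15] to cooperative coevolution.

### 3.1 Solution Concept and Weak Preference

Let $P_1,\dots,P_n$ be finite populations. A *team* is an element of $\mathcal X=P_1\times\cdots\times P_n$, and its fitness is given by the interaction function $g:\mathcal X\to\mathcal Y$. "Fitter" always means strictly fitter.

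A *context* is a product $B=p_1\times\cdots\times p_n$ of nonempty sets $p_i\subseteq P_i$. Its solution set $\delta B$ consists of the teams of greatest fitness in $B$.

**Definition 3.1 (Weak Preference [4]).** *$\alpha\succ\beta$ if, for every context $B$ with $\beta\in\delta B$, there is a context $B'\supsetneq B$ with $\alpha\in\delta B'$.*

The *preference DAG* has an edge from $\beta$ to $\alpha$ whenever $\alpha\succ\beta$.

### 3.2 Algorithm Models

In the *traditional model*, the $t$-th team evaluated receives the label $t$ in the DAG. In the *candidate selection model*, a selection function chooses one team from the data, and only that team is labeled. A performance metric is any function of the isomorphism class of the labeled DAG.

**Definition 3.2 (NFL).** *There is no free lunch under a prior $\mu$ if, for every $m$, the isomorphism class of the traditional labeled DAG after $m$ evaluations has the same distribution for all heuristics.*

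For the uniform prior on all interaction functions, this is equivalent to Definition 5.1 of [15].

## 4. THE PREFERENCE DAG

Informally, a fitter team $\gamma$ threatens $\alpha$ by recruiting some of its members. Preference over $\beta$ requires that the same recruitment, applied to $\beta$, would also defeat $\beta$.

Formally, write $[x,y]=\prod_i\{x_i,y_i\}$ for the smallest context containing $x$ and $y$. Given $\alpha$ and $\beta$, define for each team $\gamma$

$$\gamma^*_i=\begin{cases}\beta_i&\text{if }\gamma_i=\alpha_i,\\ \gamma_i&\text{otherwise.}\end{cases}$$

**Theorem 4.1 (Cooperative Preference).** *$\alpha\succ\beta$ if and only if $g(\alpha)>g(\beta)$ and, for every $\gamma$ fitter than $\alpha$, the context $[\beta,\gamma^*]$ contains a team fitter than $\beta$.*

*Proof.* Suppose $\alpha\succ\beta$. Take a maximal context $B$ with $\beta\in\delta B$; one exists because $\{\beta\}$ is a context. Some $B'\supsetneq B$ has $\alpha\in\delta B'$. By maximality $\beta\notin\delta B'$, so $g(\alpha)>g(\beta)$.

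Let $\gamma$ be fitter than $\alpha$. If $\beta\in\delta[\beta,\gamma^*]$, then $\alpha$ is a solution of a context containing $\gamma^*$. Each $\gamma_i$ equals $\alpha_i$ or $\gamma_i^*$, so that context contains $\gamma$, a contradiction.

Conversely, assume the condition and let $\beta\in\delta B$. Then $\alpha\notin B$, so the smallest context $B'$ containing $B$ and $\alpha$ is strictly larger than $B$. If some $\gamma\in B'$ were fitter than $\alpha$, then $\gamma^*\in B$. The context $[\beta,\gamma^*]\subseteq B$ would then contain a team fitter than $\beta$, which is impossible. Hence $\alpha\in\delta B'$. □

Call a team *stable* if no fitter team shares a member with it. This is the analogue of a locally heaviest edge in weighted matching [11].

**Corollary 4.2.**

*(a) If $\alpha\succ\beta$, then no team in $[\alpha,\beta]$ is fitter than $\alpha$.*

*(b) A stable team is preferred to exactly the teams of lower fitness.*

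*(c) For $n=2$, let $I_i(\alpha)\subseteq P_i$ be the set of replacements for $\alpha_i$ that make $\alpha$ fitter. Then $\alpha\succ\beta$ if and only if $g(\alpha)>g(\beta)$, $I_1(\alpha)\subseteq I_1(\beta)$ and $I_2(\alpha)\subseteq I_2(\beta)$.*

*Proof.* If $\gamma\in[\alpha,\beta]$ then $\gamma^*=\beta$, which gives (a). If $\gamma$ shares no member with $\alpha$ then $\gamma^*=\gamma$, which gives (b). For (c), it remains to consider $\gamma=(x,\alpha_2)$ with $x\in I_1(\alpha)$, and the symmetric case. Here $[\beta,\gamma^*]=\{\beta,(x,\beta_2)\}$, so the condition reads $x\in I_1(\beta)$. □

As an example, consider two interaction functions with the same values:

$$\begin{pmatrix}4&1\\2&3\end{pmatrix}\qquad\qquad\begin{pmatrix}4&3\\1&2\end{pmatrix}.$$

On the left, team 3 is preferred to team 2. On the right it is not. There team 2 solves the bottom row, and any context containing that row and team 3 also contains team 4.

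## 5. EXISTENCE OF FREE LUNCHES

From now on $n\ge2$ and every population has at least two members. Populations with one member can be deleted without changing the DAG.

Fix a permutation invariant prior. For a nonempty set $D\subseteq\{1,\dots,n\}$, let $p_D$ be the probability that $\alpha\succ\beta$, where $\alpha$ and $\beta$ are fixed teams differing exactly in the populations of $D$. Renaming members shows that $p_D$ does not depend on the pair chosen.

Informally, the next theorem says that replacing fewer members of a team is more likely to produce a preferred team. The chance of producing a fitter team is the same in every case.

**Theorem 5.1 (Cooperative Free Lunch).** *Let the prior be permutation invariant.*

*(a) $p_D\ge p_{D\cup\{j\}}$ for every nonempty $D$ and every $j\notin D$.*

*(b) If some function in the support takes at least three values, then $p_{\{i\}}>p_{\{i,j\}}$ for all $i\ne j$.*

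*(c) There is no free lunch if and only if every function in the support takes at most two values. Otherwise two non-adaptive heuristics already differ after two evaluations.*

*Proof.* (a) Let $\beta$ differ from $\alpha$ exactly on $D$. Obtain $\beta'$ from $\beta$ by replacing $u=\alpha_j=\beta_j$ with some $v\ne u$. Put

$$W=\{x: x_i\ne\alpha_i\text{ for all }i\in D\}.$$

Let $\pi$ exchange $u$ and $v$ in position $j$ of the teams in $W$, and fix all other teams. It is an involution which fixes $\alpha$ and exchanges $\beta$ with $\beta'$. Put $f=g\circ\pi$. By invariance, it suffices to prove that

$$\alpha\succ\beta'\text{ under }g\quad\Longrightarrow\quad\alpha\succ\beta\text{ under }f.\tag{1}$$

Assume the left side. Then $f(\alpha)=g(\alpha)>g(\beta')=f(\beta)$. Let $f(\gamma)>f(\alpha)$. Write $\gamma^*$ and $\gamma^{**}$ for the teams of Theorem 4.1 formed with $\beta$ and $\beta'$ respectively.

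If $\gamma\in W$, then $\gamma^*=\gamma$, which is fitter than $\beta$ under $f$.

If $\gamma\notin W$, then $g(\gamma)=f(\gamma)>g(\alpha)$. Hence some $w\in[\beta',\gamma^{**}]$ has $g(w)>g(\beta')$. For $i\in D$, neither $\beta'_i$ nor $\gamma_i^{**}$ equals $\alpha_i$, so $w\in W$. In position $j$, either $w_j=v$ or $w_j=\gamma_j\notin\{u,v\}$. Thus $\pi(w)_j\in\{u,\gamma_j\}=\{\beta_j,\gamma_j^*\}$. In all other positions the contexts $[\beta',\gamma^{**}]$ and $[\beta,\gamma^*]$ agree. Therefore $\pi(w)\in[\beta,\gamma^*]$, and $f(\pi(w))=g(w)>f(\beta)$.

Theorem 4.1 now gives (1).

(b) Let $D=\{i\}$. We construct an $f$ in the support for which the converse of (1) fails. Take a function in the support with values $y_0<y_1<y_2$, where $y_2$ is its maximum. Rearrange its values so that

$$f(\beta)=y_0,\qquad f(\alpha)=y_1,\qquad f(\beta')=y_2.$$

Pair each team $x$ having $x_i=\alpha_i$ with the team $\bar x$ obtained by replacing $\alpha_i$ with $\beta_i$. We may arrange that $f(\bar x)\ge f(x)$ for every $x\ne\alpha$. This already holds in the pair containing $\beta'$, and in the other pairs we exchange the two values where necessary.

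If $\gamma$ is fitter than $\alpha$, then $\gamma^*$ is $\gamma$ or $\bar\gamma$, so it is fitter than $\beta$. Hence $\alpha\succ\beta$ under $f$. Under $g=f\circ\pi$, however, the team $\beta\in[\alpha,\beta']$ has fitness $y_2>g(\alpha)$. By Corollary 4.2(a), $\alpha\not\succ\beta'$ under $g$.

(c) In the case of (b), let one heuristic evaluate $\beta$ and then $\alpha$, and let another evaluate $\beta'$ and then $\alpha$. Their probabilities of an edge from label 1 to label 2 differ.

If instead $g$ takes at most two values, Theorem 4.1 gives $\alpha\succ\beta$ exactly when $g(\alpha)>g(\beta)$. The labeled DAG is then determined, up to isomorphism, by the multiset of values of $g$ and the observed sequence. Condition on the multiset and apply Theorem 2.1. □

In particular, averaging over all interaction functions gives a free lunch exactly when $|\mathcal Y|\ge3$. Changing the prior cannot remove it, unless the DAG is reduced to separating optimal teams from the rest.

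**Proposition 5.2 (Arbitrary Priors).** *Under any prior, there is a free lunch if, with positive probability, some non-optimal team is preferred to another team.*

*Proof.* An optimal team is preferred to every non-optimal one. Hence some fixed triple satisfies $\gamma\succ\alpha\succ\beta$ with positive probability. Let one heuristic evaluate $\beta,\alpha,\gamma$. Let another evaluate distinct teams $\beta_0,\alpha_0,\gamma_0$ with $\gamma_0\in[\alpha_0,\beta_0]$. By Corollary 4.2(a), the second never produces such a chain. □

## 6. ANALYSIS

We now measure the free lunch in the candidate selection model.

### 6.1 Theorem Statement

Fix $n\ge2$ and let every population have $N$ members. A *slice* is the set of teams containing a given member. There are $M=N^n$ teams, and each slice has $L=N^{n-1}$ of them. The prior is uniform on all functions $\mathcal X\to\mathcal Y$, where $|\mathcal Y|\ge M^4$. The budget is $m=cL$ evaluations. Implied constants may depend on $n$.

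The example metric of [15] counts the teams to which the labeled team is preferred. We use its normalized complement, the *regret*

$$\rho(\alpha)=1-\frac{|\{\beta:\alpha\succ\beta\}|}{M}.$$

The *greedy* selection function returns the fittest evaluated team. We compare three optimal expected regrets:

- $R(m)$, over all heuristics and selection functions;
- $R_{\rm na}(m)$, over non-adaptive heuristics and all selection functions;
- $R_{\rm gr}(m)$, over all heuristics with greedy selection.

**Theorem 6.1 (Size of the Free Lunch).** *In the setting above, put $\psi=c\ln c/(n-1)$.*

*(a) For every $\varepsilon\in(0,1)$ there are $c_0$ and $N_0$ such that, for $N\ge N_0$ and $c_0\le c\le N$,*

$$(1-\varepsilon)\max\left\{\frac1m,\;e^{-(1+\varepsilon)\psi}\right\}\le R(m)\le\frac{1+\varepsilon}{m}+e^{-(1-\varepsilon)\psi}.$$

*(b) For all sufficiently large $N$, uniformly over $1\le c\le N^{1/3}$,*

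$$R_{\rm na}(m)=\Theta(1/c)\qquad\text{and}\qquad R_{\rm gr}(m)=\Theta(1/c^2).$$

The proof occupies Sections 6.2 to 6.5.

### 6.2 Regret and Stability

We first remove ties. Let the values $U(x)$ be independent and uniform on $[0,1]$, and put $g=\lceil|\mathcal Y|U\rceil$. Except with probability at most $M^2/|\mathcal Y|\le M^{-2}$, the functions $g$ and $U$ order the teams identically, and so have the same DAG.

Every algorithm for $g$ can be run on $U$, and the algorithms in our upper bounds use only comparisons. Bounds proved for $U$ therefore transfer to $g$ with additive error at most $M^{-2}=o(1/m)$. We work with $U$ from here on.

Given any history, the unevaluated values are independent and uniform. Thus every heuristic observes an independent uniform sequence, and the following standard facts apply.

- Let $T$ be the greatest of the $m$ observed values. Its position is uniform and independent of $T$. Also $E(1-T)=1/(m+1)$ and $P(T\le1-1/(2m))\ge1/2$.
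- Call evaluation $t$ a *record* if it exceeds all earlier ones. These events are independent, with probabilities $1/t$ [12]. By a union bound,

$$P(\text{at least }k\text{ records in }(s,m])\le\frac{(\ln(m/s))^k}{k!}.\tag{2}$$

Let $r(\alpha)$ be the fraction of teams at least as fit as $\alpha$. Let $r_t$ be its value at the best of the first $t$ teams evaluated. Then $Z=Mr_t$ is distributed as the least element of a uniform $t$-subset of $\{1,\dots,M\}$. From

$$EZ=\frac{M+1}{t+1},\qquad E[Z(Z+1)]=\frac{2(M+1)(M+2)}{(t+1)(t+2)},$$

we obtain

$$\frac1{t+1}\le Er_t\le\frac1t,\qquad Er_t^2\le\frac2{t^2}.\tag{3}$$

By Theorem 4.1, $\rho\ge r$, and by Corollary 4.2(b) equality holds at stable teams. Granting one extra evaluation for the selected team, every algorithm therefore has

$$E\rho\ge\frac1{m+2}.\tag{4}$$

This is the limit imposed by the ordinary NFL theorem. The next lemma shows that an unstable team is far from it, however fit that team may be.

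**Lemma 6.2 (Instability).** *For large $N$, with probability at least $1-e^{-N/4^n}$, every unstable team has regret at least $2^{-n}$.*

*Proof.* Fix a team $\gamma$ and a nonempty proper subset $S$ of the populations. Call $\beta$ *protected* if it is the fittest team in

$$\prod_{i\in S}\{\beta_i\}\times\prod_{i\notin S}\{\beta_i,\gamma_i\}.$$

This has probability at least $2^{-(n-1)}$.

Group the teams by their members in $S$. There are at least $N$ groups, all of equal size. Their protected fractions are independent, since they depend on disjoint sets of values.

Hoeffding's inequality [5] bounds by $e^{-2qt^2}$ the probability that the mean of $q$ independent variables in $[0,1]$ falls $t$ below its expectation. So the overall protected fraction is below $2^{-n}$ with probability at most $e^{-2N/4^n}$. A union bound over at most $2^nM$ choices of $(S,\gamma)$ gives the stated probability.

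If $\alpha$ is unstable, choose a fitter $\gamma$ sharing a member with it, and let $S$ be the set of positions where they agree. The displayed context is then $[\beta,\gamma^*]$. By Theorem 4.1, $\alpha$ is preferred to no protected team. □

For a selected team $\tau$ and large $N$, it follows that

$$2^{-n}\left(P(\tau\text{ unstable})-e^{-N/4^n}\right)\le E\rho(\tau)\le Er(\tau)+P(\tau\text{ unstable}).\tag{5}$$

When $m\le M/2$, an unevaluated team has conditional expected regret at least $(M-m)/(2M)\ge1/4$. Replacing such a selection by an evaluated team multiplies the expected regret by at most 4. In the remaining lower bounds we may therefore assume that $\tau$ has been evaluated, at the cost of this factor.

### 6.3 The Sweep Heuristic

The *incumbent* is the fittest team evaluated so far. A slice is *complete* when all its teams have been evaluated. A *sweep* evaluates the remaining teams of an incomplete slice.

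The **sweep heuristic** begins by sweeping any slice. After each sweep, it sweeps an incomplete slice containing the incumbent if there is one, and any incomplete slice otherwise. It stops when the budget is spent. Thus it keeps one member of the incumbent and varies all the others.

A team is *certified* if its $n$ slices are complete and it is the fittest team in each. A certified team is stable. The **certifying selection function** returns the fittest certified team, or the incumbent if none is certified. On distinct values, it depends on neither the order of the data nor the names of the members, as [15] requires.

*Proof of the upper bound in Theorem 6.1(a).* Combine the sweep heuristic with certifying selection. For $s\ge L$, let $F_s$ be the event that there is no time in $(s,m]$ at which the incumbent is certified.

At the start of any sweep after the first, the incumbent lies in a complete slice, namely the one in whose sweep it was found. Hence $n-1$ consecutive sweeps without a record leave it certified.

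At least $(m-s)/L-2$ whole sweeps lie in $(s,m]$. So $F_s$ forces at least

$$k_s=\left\lfloor\frac{(m-s)/L-2}{n-1}\right\rfloor$$

records in that interval. By (2), $P(F_s)\le(\ln(m/s))^{k_s}/k_s!$ whenever $k_s\ge1$.

Outside $F_s$, the selected team is stable and at least as fit as the best of the first $s$ teams. Consequently

$$\rho(\tau)\le r_s+r_L\mathbf 1_{F_s}+\mathbf 1_{F_L}.$$

By (3) and the Cauchy–Schwarz inequality,

$$E\rho(\tau)\le\frac1s+\frac{c\sqrt{2P(F_s)}}{m}+P(F_L).$$

Take $s=\lceil(1-\varepsilon/4)m\rceil$. The first term is at most $(1+\varepsilon/2)/m$. Since $\ln(m/s)<1$ and $k_s$ grows linearly in $c$, the second term is at most $\varepsilon/(4m)$ for large $c$. Finally $k_L=\lfloor(c-3)/(n-1)\rfloor$, so

$$P(F_L)\le\frac{(\ln c)^{k_L}}{k_L!}\le e^{-(1-\varepsilon)\psi}$$

for large $c$. The remaining $\varepsilon/(4m)$ absorbs the error due to ties. □

*Proof of the upper bounds in Theorem 6.1(b).* Under greedy selection, $\tau$ is unstable only if one of at most $nL$ unevaluated teams exceeds $T$. Given the data, this has probability at most $nL(1-T)$. Hence every heuristic with greedy selection satisfies, for every $m\ge1$,

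$$E\rho\le\frac1m+\frac{nL}{m+1}.\tag{6}$$

This gives $R_{\rm na}(m)=O(1/c)$.

Under the sweep heuristic, the final incumbent is certified unless it was found in the last $nL$ evaluations. That event has probability at most $n/c$ and is independent of $T$. Therefore $R_{\rm gr}(m)\le1/m+n^2/c^2$ in the tie-free model. This is $O(1/c^2)$, because $c\le L$. □

### 6.4 Lower Bound for All Algorithms

Informally, an algorithm must nearly complete $n$ slices to trust a team, and a fitter team may be hiding in the last of them. The slice containing that fitter team can be reused, but the other $n-1$ cannot. Each such setback therefore wastes $n-1$ slices. We show that about $c/(n-1)$ setbacks occur in succession with the required probability.

Separating heavily queried slices from the rest is a common device in query lower bounds; see, for example, [2].

**Lemma 6.3 (Setbacks).** *Fix $\theta\in(0,1/2)$. For sufficiently large $N$ and $1\le c\le N^{1/3}$, every algorithm that selects an evaluated team $\tau$ satisfies*

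$$P(\tau\text{ unstable})\ge4^{-3nc}\left(\frac{\theta}{2k}\right)^k,\qquad k=\left\lfloor\frac{c+1}{(1-\theta)(n-1)}\right\rfloor+1.$$

*Proof.* We reveal the values gradually, including some that the algorithm has not requested. The algorithm runs unchanged.

As soon as the algorithm has requested $\lceil(1-\theta)L\rceil$ teams of a slice, we *open* that slice, revealing all its hidden values. Slices reaching the threshold together are opened one at a time. Call these openings *regular*. After the algorithm selects $\tau$, we make one *final* opening of an unopened slice containing $\tau$, if there is such a slice.

*Counting openings.* Slices of the same population are disjoint, so the number $K$ of regular openings is at most $2nc$. Two distinct slices share at most $L/N$ teams. By inclusion–exclusion,

$$cL\ge K(1-\theta)L-\frac{K^2L}{2N}.$$

Since $c\le N^{1/3}$, this gives $K\le(c+1)/(1-\theta)$ for large $N$.

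Just before a slice is opened, at most $(1-\theta)L+1$ of its teams have been requested. At most $2ncL/N$ others have been revealed by earlier openings. For large $N$, at least $h=\lceil\theta L/2\rceil$ of its teams are therefore still hidden. The whole process reveals at most $m+(2nc+1)L\le3nm$ values.

*Critical openings.* Call a regular opening of a slice $H$ *critical* if $H$ contains a team $\alpha$ whose other $n-1$ slices are already open and each have $\alpha$ as their fittest team. Count the final opening as critical too.

For each critical regular opening, choose one such $\alpha$ and charge the opening to its other $n-1$ slices. Different openings choose different teams, since only one slice of a team is opened last. Each slice has only one fittest team, so no slice is charged twice. There are thus at most $K/(n-1)+1$ critical openings, and hence at most $k$, whatever distinct values are revealed.

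*An unfavorable event.* Define levels

$$\ell_j=1-\frac1L+\frac{j}{kL},\qquad 0\le j\le k.$$

At each critical opening, designate $h$ hidden teams of the slice by a fixed rule. Let $G$ be the event that both of the following hold:

- at the $j$-th critical opening, for every $j$ that occurs, exactly one designated value lies in $(\ell_{j-1},\ell_j]$;
- every other value revealed during the process is at most $\ell_0$.

Given the past, a value that is not designated meets its requirement with probability $\ell_0$. A designated batch does so with probability $h(kL)^{-1}\ell_0^{h-1}$.

The probability of $G$ is the expected product of these conditional probabilities, in the process where each step is conditioned to meet its requirement. Along every history there are at most $3nm$ values and at most $k$ batches. Therefore

$$P(G)\ge\ell_0^{3nm}\left(\frac h{kL}\right)^k\ge4^{-3nc}\left(\frac\theta{2k}\right)^k.$$

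On $G$, each critical opening reveals a team fitter than all teams revealed before it. If a final opening occurs, it therefore shows that $\tau$ is unstable.

Otherwise all $n$ slices of $\tau$ were opened regularly. If $\tau$ were stable, the last of these openings would be critical. As $n\ge2$, the value of $\tau$ was revealed before that opening. The opening would then reveal a fitter team in a slice of $\tau$, a contradiction. □

*Proof of the lower bound in Theorem 6.1(a).* The term $1/m$ follows from (4). If $c>N^{1/3}$, then $e^{-\psi}<1/m$ for large $N$, and nothing more is needed.

Otherwise choose $\theta\in(0,1/2)$ with $1/(1-\theta)<1+\varepsilon/2$. The logarithm of the bound in Lemma 6.3 is

$$-k\ln k-O_\theta(c)=-\frac{\psi}{1-\theta}-O_\theta(c).$$

For large $c$, the probability of instability is thus at least $e^{-(1+\varepsilon/2)\psi}$. Here $\psi=o(N)$, so the error term in (5) is negligible. For large $c$, the constant factors $2^{-n}$ and $1/4$ are absorbed by replacing $\varepsilon/2$ with $\varepsilon$. □

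### 6.5 Lower Bounds for Restricted Algorithms

Let $1\le c\le N^{1/3}$. Both remaining bounds use one observation. Suppose that $T\le1-1/(2m)$ and that the evaluated team $\tau$ lies in a slice with at least $L/2$ unevaluated teams. Then, given the data,

$$P(\tau\text{ unstable})\ge1-\left(1-\frac1{2m}\right)^{L/2}\ge1-e^{-1/(4c)}\ge\frac1{8c}.\tag{7}$$

We also use $c^n\le N^{n/3}=o(L)$.

*Proof that $R_{\rm na}(m)=\Omega(1/c)$.* Call a slice *heavy* if the heuristic evaluates at least $L/2$ of its teams. Each population has at most $2c$ heavy slices. So at most $(2c)^n$ teams have all their slices heavy; call these teams *central*. They are fixed in advance.

An evaluated central team is the fittest evaluated team of its first slice with probability at most $2/L$. Hence, with probability $1-o(1)$, every evaluated central team is unstable, and the data show this.

With probability at least $1/3$, this holds together with $T\le1-1/(2m)$. In that case $\tau$ is either central and unstable, or subject to (7). Thus $P(\tau\text{ unstable})\ge1/(24c)$, and (5) applies. □

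*Proof that $R_{\rm gr}(m)=\Omega(1/c^2)$.* Put $s=m-\lfloor L/4\rfloor$. Now call a team *central* if each of its slices has at least $L/4$ evaluated teams at time $s$. There are at most $(4c)^n$ central teams.

With probability at least $\lfloor L/4\rfloor/(2m)\ge1/(9c)$, the greedy choice $\tau$ is evaluated after time $s$ and $T\le1-1/(2m)$. On the other hand, the probability that some central team unevaluated at time $s$ exceeds the first $s$ values is at most $(4c)^n/(s+1)=o(1/c)$.

So, with probability at least $1/(10c)$, we have $T\le1-1/(2m)$ and $\tau$ is not central. One of its slices then has fewer than $L/2$ evaluated teams at time $m$. By (7), $P(\tau\text{ unstable})\ge1/(80c^2)$, and (5) applies. □

This completes the proof of Theorem 6.1.

### 6.6 The Budget Threshold

**Corollary 6.4 (Threshold).** *In the setting of Section 6.1, fix $\lambda>0$ and let $N\to\infty$ with*

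$$c=(\lambda+o(1))\,(n-1)^2\,\frac{\ln N}{\ln\ln N}.$$

*Then $R(m)=N^{-(n-1)\min\{\lambda,1\}+o(1)}$. If $\lambda>1$, then*

$$R(m)=\frac{1+o(1)}m\qquad\text{and}\qquad\frac{R_{\rm na}(m)}{R(m)}=\Theta(N^{n-1}).$$

*At every budget, this ratio is $O(N^{n-1})$.*

*Proof.* We have $\psi=(\lambda+o(1))(n-1)\ln N$ and $m=N^{n-1+o(1)}$. Substitute these into Theorem 6.1. The last assertion follows from (4) and (6). □

The same factor separates the sweep heuristic from every non-adaptive heuristic when both use certifying selection, up to constants or better. In particular, that selection function violates the Weak NFL property of [15].

## 7. CONCLUSIONS & FUTURE WORK

Cooperative coevolution has free lunches under weak preference, although all heuristics observe the same distribution of fitness values. With at least two nontrivial populations and a permutation invariant prior, the only exception is a prior confined to functions with at most two values. The cause is that weak preference also rewards stability, and an algorithm can choose its evaluations so as to verify stability.

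For a fixed number of large populations and a large outcome set, we have determined how much this is worth. Adaptivity and the selection function both matter. Returning the fittest team seen is far from optimal at the budgets of Corollary 6.4, because a team found late cannot be checked. Beyond the threshold, the sweep heuristic with certifying selection asymptotically attains the limit set by the ordinary NFL theorem.

Theorem 5.1 holds for all population sizes, whereas Theorem 6.1 keeps $n$ fixed and makes ties rare. The size of the free lunch remains open for many small populations, such as the bits of a string, and for small outcome sets. Theorem 4.1 describes the preference DAG in both cases.
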